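\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\F_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}

\title{The Limits of the Eigenvalue Method for Projective Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

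\begin{abstract}
The Eigenvalue Method of Abiad, Peters and Ravagnani bounds the size of a code using the spectrum of the distance graph of the ambient space. We determine how accurate such a bound can be, in the worst case, for projective metrics. Fix a prime power $q$ and an integer $k\ge 2$. For every large $n$ we construct two projective metrics on $\Fq^n$ with the same spectrum. The first has a linear code of minimum distance at least $k+1$ and dimension $(1-1/k)n-O(\log n)$, while the second has diameter at most $k$. Hence every bound for minimum distance $k+1$ that depends only on the spectrum, and is valid for all projective metrics, is too large by a factor $q^{(1-1/k)n}/n^{O(1)}$ for some metric. The Ratio-type bound is never too large by more than a factor $q^{(1-1/k)n}$, so its worst case is optimal up to a polynomial in $n$. For $k\ge3$ the construction also gives linear codes of redundancy $n$ with equal weight enumerators whose covering radii are at most $k$ and at least $(1-1/k)n-O(\log n)$.

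\medskip
\noindent\textbf{Keywords:} eigenvalue bounds, projective metric, cospectral graphs, $k$-independence number, covering radius.\\
\noindent\textbf{MSC:} 94B65, 05C50, 94B75
\end{abstract}

\maketitle

\section{Introduction}

This paper studies how much the eigenvalues of a metric space reveal about its error-correcting codes. The distance graph of a finite metric space joins two points when they are at distance one. If the metric is the geodesic distance of this graph, then the largest size of a code of minimum distance at least $k+1$ is the $k$-independence number of the graph. The \emph{Eigenvalue Method}, formalized by Abiad, Peters and Ravagnani~\cite{APR}, estimates this number with the Inertia-type and Ratio-type bounds of Abiad, Coutinho and Fiol~\cite{ACF}.

A natural setting for the method is the class of \emph{projective metrics}~\cite{GS,RS}, which contains the Hamming, rank, sum-rank, phase-rotation, block and cyclic burst metrics. For these metrics both bounds can be computed from the spectrum alone, and they have improved the known estimates for sum-rank-metric codes~\cite{AKR}, phase-rotation codes~\cite{APR} and tensor codes~\cite{BF}. This leads to two questions. How far from the truth can the method be for a projective metric? And could a better use of the same eigenvalues avoid this error?

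Limitations are known for individual bounds. The weighted inertia bound can be far from the independence number~\cite{KW,TZE}. In the work closest to ours, Abiad, van de Berg and Mattheus~\cite{ABM} show that the Inertia-type bound can be linear in the number of vertices for graphs of diameter at most $k$, including explicit Cayley graphs. Gao, Ma and Pikhurko~\cite{GMP} prove that the Ratio-type bound is never better than the Lov\'asz theta number of the $k$-th power graph. These results leave open whether some other function of the spectrum does much better. To exclude this, one needs cospectral spaces with very different codes. Qualitative examples exist: cospectral regular graphs can have different diameters~\cite{HS}, cospectral graphs can have different Lov\'asz numbers~\cite{Sason}, and the covering radius of a binary linear code is not determined even by its Tutte polynomial~\cite{BR}. We are not aware of an earlier result that determines how large the difference in code size can be.

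We answer both questions, up to a polynomial factor in $n$, for every fixed prime power $q$ and every fixed $k\ge2$. An elementary argument shows that on $\Fq^n$ the Ratio-type bound exceeds the optimal code size by a factor of at most $q^{(1-1/k)n}$. Our main result, Theorem~\ref{th:main}, is a matching construction. For all large $n$ there are two cospectral projective metrics on $\Fq^n$, one with a linear code of size $q^{(1-1/k)n}/n^{O(1)}$ and minimum distance at least $k+1$, and one in which no two vectors are that far apart. A bound that depends only on the spectrum takes the same value on both. Thus no such bound that is valid for all projective metrics has a smaller worst-case exponent than the Ratio-type bound.

For $k\ge3$ the two metrics differ in a stronger sense. The first contains a copy of every Hamming-metric code of a certain length $(1-1/k)n-O(\log n)$, with no loss in minimum distance. So the spectrum cannot distinguish a space with asymptotically good codes from a space of diameter three. In classical terms, two linear codes of redundancy $n$ with the same weight enumerator can have covering radii at most $3$ and at least $2n/3-O(\log n)$.

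Section~\ref{sec:prelim} collects the background. In Section~\ref{sec:loss} we define spectral bounds, prove the guarantee for the Ratio-type bound and state the main theorem. Section~\ref{sec:construction} contains its proof, first for $k\ge3$ and then for $k=2$. The consequences for the Eigenvalue Method and for the covering radius are derived in Section~\ref{sec:tight}.

\section{Preliminaries}\label{sec:prelim}

Throughout, the prime power $q$ and the integer $k\ge2$ are fixed, and the constants in the $O$-notation depend only on them. We write $[m]:=\{1,\dots,m\}$, and $\ind\{\cdot\}$ denotes an indicator. Unless stated otherwise, vector spaces are finite-dimensional over $\Fq$. The dual of $V$ is $V^*$, and $F^\perp\subseteq V^*$ is the annihilator of a subspace $F\subseteq V$. Functionals on a product of two spaces are written as pairs.

\subsection{Coding theory}

\begin{definition}
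An \emph{error set} in $V$ is a spanning set $S\subseteq V\setminus\{0\}$ that is closed under multiplication by $\Fq^*$. The \emph{weight} $w_S(v)$ is the least number of elements of $S$ with sum $v$. The \emph{projective metric} defined by $S$ is $d_S(v,v'):=w_S(v-v')$, and its \emph{diameter} is $\max_v w_S(v)$.
\end{definition}

This is the projective $\mathcal F$-distance of~\cite{APR,GS,RS} for $\mathcal F=\{\langle s\rangle:s\in S\}$. The nonzero multiples of the standard basis vectors $\mathbf e_i$ give the Hamming weight $w_{\rm H}$.

Let $A(S,d)$ be the largest size of a subset of $V$ whose distinct elements are at distance at least $d$. We allow singletons, so $A(S,k+1)=1$ exactly when the diameter is at most $k$. We use the Gilbert--Varshamov bound~\cite{HP} in the following form: $\Fq^\ell$ has a subspace of dimension at least $\ell-k\log_q(q\ell)$ whose nonzero vectors all have Hamming weight greater than $k$.

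\subsection{Graph theory}

The \emph{$k$-independence number} $\alpha_k(G)$ is the largest number of vertices of $G$ at pairwise distance greater than $k$. For $S\subseteq V\setminus\{0\}$ closed under $\Fq^*$, let $G_S$ be the Cayley graph on $V$ with connecting set $S$. If $S$ is an error set, then $d_S$ is the geodesic distance of $G_S$, and so $A(S,k+1)=\alpha_k(G_S)$.

Fix a nontrivial additive character $\omega$ of $\Fq$. The eigenvalues of $G_S$ are (see~\cite{Lovasz})
\[
\lambda_S(\varphi):=\sum_{s\in S}\omega(\varphi(s)),\qquad \varphi\in V^*.
\]
We compute them with the identity
\begin{equation}\label{eq:char}
\sum_{v\in F}\omega(\varphi(v))=|F|\,\ind\{\varphi\in F^\perp\}
\end{equation}
for subspaces $F$. We call $S$ and $S'$ \emph{cospectral} if $G_S$ and $G_{S'}$ have the same eigenvalues with the same multiplicities. The multiplicity of the largest eigenvalue of a regular graph is its number of components. Hence if $S$ and $S'$ are cospectral and $S'$ spans $V$, then so does $S$.

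\begin{theorem}[{Ratio-type bound, \cite[Theorem 3.2]{ACF}}]\label{th:ratio}
Let $G$ be a regular graph with adjacency matrix $\mathbf A$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. For a real polynomial $p$ of degree at most $k$, put $W(p):=\max_v p(\mathbf A)_{vv}$ and $\lambda(p):=\min_{i\ge2}p(\lambda_i)$. If $p(\lambda_1)>\lambda(p)$, then
\[
\alpha_k(G)\le N\,\frac{W(p)-\lambda(p)}{p(\lambda_1)-\lambda(p)}.
\]
\end{theorem}

We denote by $R_k(G)$ the infimum of the right-hand side over all such $p$.

\section{Spectral bounds and their loss}\label{sec:loss}

In this section we specify the class of bounds under consideration and the way we measure their accuracy.

\begin{definition}
A \emph{spectral bound} for minimum distance $k+1$ is a function $\sigma$ that assigns a real number to every error set over $\Fq$ and satisfies the following conditions.
\begin{enumerate}[label=(S\arabic*)]
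\item\label{S1} $A(S,k+1)\le\sigma(S)$ for every error set $S$.
\item\label{S2} $\sigma(S)=\sigma(S')$ whenever $S$ and $S'$ are cospectral.
\end{enumerate}
The \emph{loss} of $\sigma$ in dimension $n$ is the maximum of $\sigma(S)/A(S,k+1)$ over all error sets $S\subseteq\Fq^n$.
\end{definition}

The graph $G_S$ is vertex-transitive, so every diagonal entry of $p(\mathbf A)$ is the average of the numbers $p(\lambda_i)$. Therefore $R_k(G_S)$ is a spectral bound. The same holds for the Inertia-type bound~\cite[Theorem 3.1]{ACF}, which compares the numbers $p(\lambda_i)$ with this diagonal entry, and for the minimum of the two bounds.

The following guarantee is a comparison of the sphere-packing and Gilbert bounds.

\begin{proposition}\label{prop:upper}
Let $k\ge2$ and let $G$ be a $\delta$-regular graph on $N$ vertices with $\delta\ge1$. Then
\[
R_k(G)\le\frac N{\delta+1}\le N^{1-1/k}\,\alpha_k(G)^{1/k}.
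\]
\end{proposition}

\begin{proof}
Take $p(x)=(x+1)^2$. Then $W(p)=\delta+1$ and $p(\lambda_1)=(\delta+1)^2$. Since $-\delta\le\lambda_N<0$, we have $0\le\lambda(p)<p(\lambda_1)$. The function $t\mapsto(W(p)-t)/(p(\lambda_1)-t)$ is decreasing for $t<p(\lambda_1)$, which gives the first inequality. The balls of radius $k$ around a maximal $k$-independent set cover $G$, and each has at most $(\delta+1)^k$ vertices. So $N\le\alpha_k(G)(\delta+1)^k$, which is the second inequality.
\end{proof}

This proof uses only the degree of the graph. Our main result shows that, in the worst case, the rest of the spectrum cannot improve the exponent.

\begin{theorem}\label{th:main}
Fix a prime power $q$ and an integer $k\ge2$. For every sufficiently large $n$ there are cospectral error sets $S,S'\subseteq\Fq^n$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item\label{M1} The metric $d_{S'}$ has diameter at most $k$.
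\item\label{M2} The metric $d_S$ has a linear code of minimum distance at least $k+1$ and dimension at least $(1-1/k)n-O(\log n)$.
\item\label{M3} If $k\ge3$, there is a surjective linear map $\pi:\Fq^n\to\Fq^\ell$ with $\ell\ge(1-1/k)n-O(\log n)$ such that $w_S(v)\ge w_{\rm H}(\pi(v))$ for all $v$.
\end{enumerate}
\end{theorem}

\subsection{Subspace systems}

For $k\ge3$ we obtain the error sets from lists of subspaces.

\begin{definition}
A \emph{system} in $V$ is a finite list $\cA=(F_1,\dots,F_K)$ of subspaces of $V$, called its \emph{members}. Repeated subspaces count as different members. For $\varphi\in V^*$ let $c_\cA(\varphi):=|\{i:\varphi\in F_i^\perp\}|$. The \emph{enumerator} of $\cA$ is
\[
\Phi_\cA(x):=\sum_{\varphi\in V^*}x^{c_\cA(\varphi)}.
\]
Two systems in $V$ are \emph{equivalent} if they have the same enumerator.
\end{definition}

The degree of $\Phi_\cA$ is $K$, so equivalent systems have equally many members. For $T\subseteq[K]$ put $F_T:=\sum_{i\in T}F_i$. Writing $x^{c_\cA(\varphi)}=\prod_i\big(1+(x-1)\ind\{\varphi\in F_i^\perp\}\big)$ and expanding gives
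\begin{equation}\label{eq:moments}
\Phi_\cA(x)=\sum_{j\ge0}B_j(\cA)(x-1)^j,\qquad\text{where } B_j(\cA):=\sum_{|T|=j}|F_T^\perp|.
\end{equation}
This is the usual expansion of a weight enumerator in terms of a rank function; compare Greene~\cite{Greene}.

The next lemma turns equivalent systems into cospectral graphs. It uses a partial spread, as in Dillon's construction of difference sets~\cite{Dillon}.

\begin{lemma}\label{lem:spread}
Let $\cA=(F_1,\dots,F_K)$ and $\cA'=(F'_1,\dots,F'_K)$ be equivalent systems in $V$ whose members all have the same dimension $h$. Let $Q\ge\max\{K,4\}$ be a power of $q$, and let $H_1,\dots,H_K$ be distinct one-dimensional $\F_Q$-subspaces of $\F_Q^2$. Then the subsets
\[
S:=\bigcup_{i=1}^K F_i\times(H_i\setminus\{0\}),\qquad S':=\bigcup_{i=1}^K F'_i\times(H_i\setminus\{0\})
\]
of $V\times\F_Q^2$ are cospectral. If $k\ge3$ and some $k$ members of $\cA'$ span $V$, then every vector of $V\times\F_Q^2$ is a sum of $k$ elements of $S'$.
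\end{lemma}

\begin{proof}
Both sets avoid $0$ and are closed under $\Fq^*$, and both unions are disjoint. By~\eqref{eq:char},
\[
\lambda_S(\varphi,\chi)=q^h\sum_{i=1}^K\ind\{\varphi\in F_i^\perp\}\big(Q\,\ind\{\chi\in H_i^\perp\}-1\big).
\]
The spaces $H_i^\perp$ have $Q$ elements and pairwise meet in $\{0\}$. Fix $\varphi$ and put $c:=c_\cA(\varphi)$. As $\chi$ varies, the eigenvalue is $q^h(Q-1)c$ for $\chi=0$, it is $q^h(Q-c)$ for $(Q-1)c$ further functionals, and it is $-q^hc$ for all the others. So the spectrum is determined by $h$, $Q$ and $\Phi_\cA$, and the first claim follows.

Suppose that $F'_1+\dots+F'_k=V$. It suffices to write any $y\in\F_Q^2$ as $y_1+\dots+y_k$ with $y_i\in H_i\setminus\{0\}$. Choose the $y_i$ with $i\ge4$ arbitrarily and put $y':=y-\sum_{i\ge4}y_i$. The affine line $y'+H_3$ meets each of $H_1$ and $H_2$ once. As $Q\ge4$, there is a nonzero $y_3\in H_3$ with $y'-y_3\notin H_1\cup H_2$. The components $y_1,y_2$ of this vector in $H_1\oplus H_2$ are then nonzero.
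\end{proof}

\section{Cospectral projective metrics}\label{sec:construction}

In this section we prove Theorem~\ref{th:main}. The cases $k\ge3$ and $k=2$ use different constructions.

\subsection{Minimum distance at least four}

Let $k\ge3$ and put $r:=k-1$. We look for equivalent systems of subspaces of equal dimension. In the first, every member should project into a coordinate axis of a large quotient space. In the second, some $k$ members should span the whole space. Table~\ref{tab:steps} lists the three steps that lead to such a pair.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Step & Dimensions of the members & Difference of the enumerators\\
\hline\hline
Lemma~\ref{lem:flag} & unequal & zero\\
\hline
Lemma~\ref{lem:lift} & equal & degree at most $r$\\
\hline
Lemmas~\ref{lem:partition} and~\ref{lem:hyperplanes} & equal & zero\\
\hline
\end{tabular}
\caption{The pairs of systems constructed for $k\ge3$. At each step the number of members is polynomial in the dimension of the space.}
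\label{tab:steps}
\end{table}

We start with the identity on which the construction rests. It uses only logarithmically many auxiliary coordinates.

\begin{lemma}\label{lem:flag}
For every $m\ge2$ there are a space $Y$ of dimension $O(\log m)$ and equivalent systems $\cA,\cA'$ in $U:=\Fq^m\times Y$, with $m^{O(1)}$ members, such that:
\begin{enumerate}[label=(\alph*)]
\item\label{Fa} the projection to $\Fq^m$ of every member of $\cA$ is contained in some $\langle\mathbf e_i\rangle$;
\item\label{Fb} $\cA'$ has at least $m^2$ members of each dimension $0,1,\dots,\dim U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e$ be the least integer with $P:=(q^e-1)/(q-1)\ge m^2+m$, and let $\dim Y=2e$. Identifying $Y^*$ with $\F_{q^e}^2$, we find $q^e+1$ subspaces of $Y^*$ of dimension $e$ that pairwise meet in $\{0\}$. Choose distinct ones $\Lambda_{j,i}$ for $1\le i\le j\le m$, and let $Y_{j,i}\subseteq Y$ be the subspace with annihilator $\Lambda_{j,i}$. Let $\Pi_j$ be the set of one-dimensional subspaces contained in $\Lambda_{j,1}\cup\dots\cup\Lambda_{j,j}$. The sets $\Pi_j$ are disjoint and $|\Pi_j|=jP$. Choose a function $\nu$ on their union that restricts to a bijection
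\[
\Pi_j\longrightarrow\{(m-j)P,\dots,mP-1\}
\]
for each $j$. We write $\nu(\chi)$ for $\nu(\langle\chi\rangle)$.

Let $\cY_0$ be a system in $Y$ with exactly $m^2$ members of each dimension $0,\dots,2e$, so with $b_0:=m^2(2e+1)$ members in total. For each $\langle\chi\rangle\in\bigcup_j\Pi_j$, append $b_0+\nu(\chi)-c_{\cY_0}(\chi)\ge0$ copies of $\ker\chi$. Let $\cY$ be the resulting system and let $b=m^{O(1)}$ be the number of appended members. Since $(\ker\chi)^\perp=\langle\chi\rangle$, we have
\[
c_\cY(0)=b_0+b,\qquad c_\cY(\chi)=b_0+\nu(\chi)\quad\text{for }\langle\chi\rangle\in\textstyle\bigcup_j\Pi_j.
\]

Both $\cA$ and $\cA'$ contain $\{0\}\times F$ for every member $F$ of $\cY$, and $b$ copies of $\langle\mathbf e_i\rangle\times\{0\}$ for every $i\in[m]$. With $E_j:=\langle\mathbf e_j,\dots,\mathbf e_m\rangle$, the remaining members are as follows.
\begin{itemize}
\item $\cA$ has $mP$ further copies of $\{0\}\times Y$.
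\item $\cA'$ has, for each $j\in[m]$, the members $E_j\times Y_{j,i}$ for $i\in[j]$, and $P-j$ copies of $E_j\times Y$.
\end{itemize}
Property~\ref{Fa} is clear. Property~\ref{Fb} follows from the choice of $\cY_0$ for dimensions up to $2e$, and from $P-j\ge m^2$ for the larger ones.

It remains to prove equivalence. For $\psi\in(\Fq^m)^*$ put $\psi_i:=\psi(\mathbf e_i)$ and $\beta(\psi):=b\,|\{i:\psi_i=0\}|$. Let $\tau(\psi)$ be the largest $i$ with $\psi_i\ne0$, where $\tau(0):=0$. Then $\psi\in E_j^\perp$ if and only if $j>\tau(\psi)$. Hence
\[
c_\cA(\psi,0)=\beta(\psi)+b+b_0+mP,\qquad c_{\cA'}(\psi,0)=\beta(\psi)+b+b_0+(m-\tau(\psi))P,
\]
and for $\chi\neq0$,
\[
c_\cA(\psi,\chi)=\beta(\psi)+c_\cY(\chi),\qquad
c_{\cA'}(\psi,\chi)=c_\cA(\psi,\chi)+\ind\{\langle\chi\rangle\in\Pi_j\text{ for some }j>\tau(\psi)\}.
\]

For each pair $(\psi,j)$ with $\tau(\psi)<j\le m$, define a set $\Omega(\psi,j)\subseteq U^*$ with two parts. The first part consists of the $q-1$ functionals $(\psi',0)$, where $\psi'$ is obtained from $\psi$ by making coordinate $j$ nonzero. These satisfy $\tau(\psi')=j$ and $\beta(\psi')+b=\beta(\psi)$. The second part consists of the functionals $(\psi,\chi)$ with $\langle\chi\rangle\in\Pi_j$. Every $\psi'\ne0$ arises from exactly one pair $(\psi,j)$. So the sets $\Omega(\psi,j)$ are pairwise disjoint, and $c_\cA=c_{\cA'}$ outside their union.

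After subtracting $\beta(\psi)+b_0$, the two functions take the following values on $\Omega(\psi,j)$, each exactly $q-1$ times:
\[
\begin{array}{c|c|c}
 & \text{first part} & \text{second part}\\ \hline
c_\cA & mP & (m-j)P,\ \dots,\ mP-1\\
c_{\cA'} & (m-j)P & (m-j)P+1,\ \dots,\ mP
\end{array}
\]
Both rows list the integers from $(m-j)P$ to $mP$. Hence $\Phi_\cA=\Phi_{\cA'}$.
\end{proof}

Next we make the dimensions equal. Let $K$ be the number of members of $\cA$, and put
\[
u:=\dim U,\qquad h:=u+\lceil\log_q(rK^2)\rceil+1.
\]
Both $u$ and $h$ are $m+O(\log m)$. From now on $m$ is so large that
\begin{equation}\label{eq:large}
qr^2h\le m^2\qquad\text{and}\qquad (j-1)h\le ju\quad\text{for all }j\in[r].
\end{equation}
Let $X:=U_1\oplus\dots\oplus U_r$ be a direct sum of $r$ copies of $U$. Placing a copy of $\cA$ in each summand gives a system $r\cA$ in $X$ with enumerator $\Phi_\cA^r$. We define $r\cA'$ in the same way.

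Let $Z$ be a space of dimension $h$, put $V:=X\times Z$, and identify $Z$ with $\{0\}\times Z$. A \emph{lift} of $F\subseteq X$ is an $h$-dimensional subspace of $V$ whose projection to $X$ is $F$. The annihilator of a lift has $|X|$ elements. A \emph{$(j,t)$-tuple} in a system in $V$ is a set of $j$ members whose sum has dimension $h+t$.

\begin{lemma}\label{lem:lift}
The members of $r\cA$ and $r\cA'$ can be replaced by lifts so that the resulting systems $\cB$ and $\cB'$ have the following properties.
\begin{enumerate}[label=(\alph*)]
\item\label{La} The polynomial $\Phi_\cB-\Phi_{\cB'}$ has degree at most $r$. It does not change when the same number of copies of $Z$ is appended to both systems.
\item\label{Lb} $\cB'$ contains a family of pairwise disjoint tuples which includes $q-1$ different $(j,t)$-tuples for every $2\le j\le r$ and $1\le t\le(j-1)h$.
\end{enumerate}
\end{lemma}

\begin{proof}
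We first arrange~\ref{Lb}. To form a $(j,t)$-tuple, use~\eqref{eq:large} to write $t=a_1+\dots+a_j$ with $0\le a_i\le u$. For each $i\in[j]$ take an unused member $F_i$ of dimension $a_i$ from the copy of $\cA'$ in $U_i$. This is possible by Lemma~\ref{lem:flag}\ref{Fb}, because at most $qr^2h\le m^2$ tuples are needed. Since $\sum_i(h-a_i)=jh-t\ge h$, there are subspaces $Z_i\subseteq Z$ of dimensions $h-a_i$ with sum $Z$. The lifts $F_i\times Z_i$ have sum $(F_1\oplus\dots\oplus F_j)\times Z$, which has dimension $h+t$. Lift all other members of both systems arbitrarily.

Now consider the automorphisms of $V$ of the form
\[
g(y,z)=(y,\,Mz+\Theta y),\qquad M\in\mathrm{GL}(Z),\quad\Theta\in\mathrm{Hom}(X,Z).
\]
They map lifts of $F$ to lifts of $F$. Apply one uniformly random $g$ to all the members of each chosen tuple, and one to each remaining member of either system, with all choices independent. This preserves~\ref{Lb}.

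Let $\varphi=(\psi,\zeta)\in V^*$ with $\zeta\ne0$. Then $\varphi\circ g=(\psi+\zeta\Theta,\zeta M)$ is uniformly distributed on $X^*\times(Z^*\setminus\{0\})$. So $\varphi$ annihilates a given randomized member with probability at most $1/(q^h-1)$. Take two members of the same system that come from the same summand $U_i$. They do not belong to a common chosen tuple, so they are randomized independently. Both lie in $U_i\times Z$, and the functionals with $\zeta\ne0$ have $q^u(q^h-1)$ different restrictions to this space. Thus the probability that one of these functionals annihilates both members is at most $q^u/(q^h-1)$.

The two systems together contain fewer than $rK^2$ such pairs, and $rK^2q^u\le q^{h-1}\le q^h-1$. Hence there is an outcome in which every functional with $\zeta\ne0$ annihilates, in each system, at most one member from each summand. We fix this outcome.

In each of the two enumerators, the functionals with $\zeta\neq0$ now contribute a polynomial of degree at most $r$. The functionals with $\zeta=0$ contribute $\Phi_\cA^r=\Phi_{\cA'}^r$ to both. Appending a copy of $Z$ leaves the former contribution unchanged and multiplies the latter by $x$. This proves~\ref{La}.
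\end{proof}

By~\eqref{eq:moments}, only the coefficients $B_j$ with $j\le r$ still have to be matched. We do so by grouping the members. For a partition $\cP$ of the members of a system into classes, put
\[
\Gamma_j(\cP):=\sum_T|F_T^\perp|,
\]
where $T$ runs over the sets of $j$ members that lie in a single class.

\begin{lemma}\label{lem:partition}
After appending the same number $m^{O(1)}$ of copies of $Z$ to $\cB$ and $\cB'$, there are partitions $\cP$ of $\cB$ and $\cP'$ of $\cB'$ such that
\begin{equation}\label{eq:balance}
B_j(\cB)+(q-1)\Gamma_j(\cP)=B_j(\cB')+(q-1)\Gamma_j(\cP')\qquad\text{for all }j\ge1.
\end{equation}
Moreover, one class of $\cP'$ consists of a single copy of $Z$.
\end{lemma}

\begin{proof}
Put $D_j:=(B_j(\cB)-B_j(\cB'))/(q-1)$. By Lemma~\ref{lem:lift}\ref{La}, these numbers do not depend on how many copies of $Z$ we append, and they vanish for $j>r$. All classes will have at most $r$ members, so~\eqref{eq:balance} will hold for $j>r$. It holds for $j=1$ because the systems have equally many members, all of dimension $h$.

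Let $2\le j\le r$. By~\eqref{eq:large}, the number $\mu_j:=|X|\,q^{-(j-1)h}$ is a power of $q$ with nonnegative exponent. For a set $T$ of $j$ members we have $h\le\dim F_T\le jh$. So $|F_T^\perp|$ is a multiple of $\mu_j$, is at most $|X|$, and is congruent to $1$ modulo $q-1$. The two systems have equally many such sets $T$, and $q-1$ is coprime to $\mu_j$. It follows that $D_j$ is an integer multiple of $\mu_j$. Computing $D_j$ before any copy of $Z$ is appended gives $|D_j|\le(rK)^r|X|$.

We form the classes of size $j$ in the order $j=r,r-1,\dots,2$. At stage $j$, compute
\[
\Delta_j:=D_j+\Gamma_j(\cP)-\Gamma_j(\cP')
\]
from the classes formed so far. This is a multiple of $\mu_j$, so it has an expansion
\[
\Delta_j=|X|\sum_{t=0}^{(j-1)h}\varepsilon_tq^{-t},\qquad\varepsilon_0\in\mathbb Z,\qquad\varepsilon_t\in\{0,\dots,q-1\}\ \text{ for }t\ge1.
\]
For each $t\ge1$, make $\varepsilon_t$ of the $(j,t)$-tuples from Lemma~\ref{lem:lift}\ref{Lb} into classes of $\cP'$. Each of them adds $|X|q^{-t}$ to $\Gamma_j(\cP')$. Also form $|\varepsilon_0|$ classes, each consisting of $j$ new copies of $Z$, in $\cP'$ if $\varepsilon_0>0$ and in $\cP$ if $\varepsilon_0<0$. Each of them adds $|X|$ to the corresponding $\Gamma_j$. Now~\eqref{eq:balance} holds for this $j$, and the smaller classes formed later do not affect it.

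If $\gamma$ classes were formed before stage $j$, then $|\varepsilon_0|\le(rK)^r+2^r\gamma+1$, and stage $j$ forms at most $|\varepsilon_0|+qrh$ classes. There are fewer than $r$ stages, so $m^{O(1)}$ copies of $Z$ suffice for either partition. Append to both systems one more copy than either of them needs, and make every unused member a class by itself.
\end{proof}

Let $Y'$ be any space with at least as many hyperplanes as the enlarged system $\cB$ has members. Assign distinct hyperplanes of $Y'$ to the classes of $\cP$, and replace each member $F$ of $\cB$ by $F\times J$, where $J$ is the hyperplane of its class. This gives a system $\cD$ in $V\times Y'$. Define $\cD'$ from $\cB'$ and $\cP'$ in the same way. Distinct hyperplanes play a similar role in McFarland's difference sets~\cite{McFarland}.

\begin{lemma}\label{lem:hyperplanes}
The systems $\cD$ and $\cD'$ are equivalent, all their members have the same dimension, and some $k$ members of $\cD'$ span $V\times Y'$.
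\end{lemma}

\begin{proof}
Every member has dimension $h+\dim Y'-1$. Let $T$ be a nonempty set of members of $\cB$. If $T$ lies in one class, with hyperplane $J$, then the corresponding sum in $\cD$ is $F_T\times J$, whose annihilator has $q|F_T^\perp|$ elements. Otherwise the sum is $F_T\times Y'$, whose annihilator has $|F_T^\perp|$ elements. Thus $B_j(\cD)=B_j(\cB)+(q-1)\Gamma_j(\cP)$ for $j\ge1$, and likewise for $\cD'$. Also $B_0(\cD)=B_0(\cD')=|V||Y'|$. Equivalence follows from~\eqref{eq:moments} and~\eqref{eq:balance}.

By Lemma~\ref{lem:flag}\ref{Fb}, the space $U$ is itself a member of $\cA'$. So $\cB'$ contains lifts of $U_1,\dots,U_r$. Together with the copy of $Z$ that forms its own class, these are $k$ members that span $V$. They do not all lie in one class, so their hyperplanes span $Y'$.
\end{proof}

We can now assemble the two metrics.

\begin{proof}[Proof of Theorem~\ref{th:main} for $k\ge3$]
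Apply Lemma~\ref{lem:spread} to $\cD$ and $\cD'$ with the least admissible $Q$, which is $m^{O(1)}$. We get cospectral subsets $S,S'$ of $X\times Z\times Y'\times\F_Q^2$ such that every vector is a sum of $k$ elements of $S'$. In particular both are error sets, and~\ref{M1} holds.

With the smallest choice of $Y'$, the ambient space has dimension
\[
ru+h+\dim Y'+2\log_qQ\le km+\kappa\log m
\]
for a constant $\kappa=\kappa(q,k)$. Given a large $n$, take $m:=\lfloor(n-\kappa\log n)/k\rfloor$ and enlarge $Y'$ until the dimension is exactly $n$.

Let $\pi$ be the projection onto the $r$ factors $\Fq^m$ of $X$. Its image is $\Fq^\ell$ with $\ell=rm\ge(1-1/k)n-O(\log n)$. Every member of $\cB$ is a lift of a member of $r\cA$ or a copy of $Z$. So, by Lemma~\ref{lem:flag}\ref{Fa}, we have $w_{\rm H}(\pi(s))\le1$ for all $s\in S$. The triangle inequality gives~\ref{M3}. For~\ref{M2}, take a Gilbert--Varshamov code in $\Fq^\ell$ and a subspace that $\pi$ maps bijectively onto it.
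\end{proof}

\subsection{Minimum distance three}

The last part of Lemma~\ref{lem:spread} needs three summands, so for $k=2$ we argue differently. We describe a family of sets whose spectrum is fixed by the Chinese remainder theorem, and compare a structured choice with a random one.

Let $n$ be large, let $Q=q^e$ be the least power of $q$ that exceeds $6n(8n+4)^2$, and put
\[
s:=\lfloor n/(2e)\rfloor,\qquad K:=8s+4.
\]
Then $e=O(\log n)$, $s\ge4$ and $Q>6sK^2$. Let $V$ now be the $\F_Q$-dual of the space $\F_Q[z]_{<2s}$ of polynomials of degree less than $2s$. For a nonzero polynomial $f$, let $L(f)\subseteq V$ consist of the $v$ that vanish on all multiples of $f$ in $\F_Q[z]_{<2s}$. Then
\begin{equation}\label{eq:lcm}
\dim_{\F_Q}L(f)=\min\{\deg f,2s\},\qquad L(f)+L(g)=L(\operatorname{lcm}(f,g)).
\end{equation}

Fix distinct $a_1,\dots,a_K\in\F_Q$ and put $p_i:=z-a_i$. We call a sequence $\mathbf f=(f_1,\dots,f_K)$ of polynomials \emph{admissible} if every $f_i$ has degree $s-1$ and $f_1,\dots,f_K,p_1,\dots,p_K$ are pairwise coprime. For such a sequence define
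\[
S_i:=L(f_ip_i)\setminus L(f_i),\qquad S(\mathbf f):=\bigcup_{i=1}^KS_i.
\]
The set $S(\mathbf f)$ avoids $0$ and is closed under $\Fq^*$. By~\eqref{eq:lcm} we have $V=L(f_ip_i)\oplus L(f_jp_j)$ for $i\ne j$, so the union is disjoint.

\begin{lemma}\label{lem:crt}
All the sets $S(\mathbf f)$ with $\mathbf f$ admissible are cospectral. For $i\ne j$, a vector $v\in V$ lies in $S_i+S_j$ if and only if
\begin{equation}\label{eq:test}
v(f_if_jp_i)\ne0\quad\text{and}\quad v(f_if_jp_j)\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Regard $V$ as a space over $\Fq$. By~\eqref{eq:char},
\[
\lambda_{S(\mathbf f)}(\varphi)=\sum_{i=1}^K\Big(Q^s\,\ind\{\varphi\in L(f_ip_i)^\perp\}-Q^{s-1}\,\ind\{\varphi\in L(f_i)^\perp\}\Big).
\]
Expand a power sum $\sum_\varphi\lambda_{S(\mathbf f)}(\varphi)^t$. By~\eqref{eq:lcm}, each product of indicators sums to $|V|/|L(g)|$, where $g$ is the least common multiple of the polynomials involved. The degree of $g$ is the same for all admissible sequences. So the power sums, and hence the spectrum, do not depend on $\mathbf f$.

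Write $v=v_i+v_j$ with $v_i\in L(f_ip_i)$ and $v_j\in L(f_jp_j)$. The polynomial $g:=f_if_jp_j$ has degree $2s-1$, and $v_j(g)=0$. It is divisible by $f_i$ but not by $f_ip_i$. So $g$ and the multiples of $f_ip_i$ span all multiples of $f_i$ in $\F_Q[z]_{<2s}$. Thus $v_i\in S_i$ if and only if $v(g)=v_i(g)\ne0$. The same argument applies to $v_j$.
\end{proof}

For the structured choice we take polynomials that differ by constants, like those that define the repair groups of Tamo and Barg~\cite{TB}. The polynomials in~\eqref{eq:test} then span a space of dimension at most six.

\begin{lemma}\label{lem:structured}
There are an admissible $\mathbf f$ and an $\F_Q$-subspace $\cC\subseteq V$ of dimension $s-3$ such that no nonzero vector of $\cC$ is a sum of at most two elements of $S(\mathbf f)$.
\end{lemma}

\begin{proof}
Choose distinct $t_1,\dots,t_K\in\F_Q\setminus\{a_1^{s-1},\dots,a_K^{s-1}\}$ and put $f_i:=z^{s-1}-t_i$. This sequence is admissible. Let
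\[
\cC:=\big\{v\in V: v(z^l)=0\text{ for all }l\in\{0,1,\dots,s\}\cup\{2s-2,2s-1\}\big\},
\]
which has dimension $s-3$. The polynomials in~\eqref{eq:test} involve only the exponents $0$, $1$, $s-1$, $s$, $2s-2$ and $2s-1$. So $\cC$ does not meet $S_i+S_j$ for $i\ne j$. The sets $S_i$ and $S_i+S_i$ lie in $L(f_ip_i)$. Every polynomial is a multiple of $f_ip_i$ plus a remainder of degree less than $s$, and therefore $\cC\cap L(f_ip_i)=\{0\}$.
\end{proof}

For a random choice, on the other hand, every nonzero vector passes the test~\eqref{eq:test} for some pair.

\begin{lemma}\label{lem:random}
There is an admissible $\mathbf f$ such that every vector of $V$ is a sum of two elements of $S(\mathbf f)$.
\end{lemma}

\begin{proof}
Choose $f_1,\dots,f_K$ independently and uniformly from $\F_Q[z]_{<s}$. Each of the events $\deg f_i<s-1$ and $f_i(a_j)=0$ has probability $1/Q$. The resultant of $f_i$ and $f_j$, both taken with formal degree $s-1$, is a nonzero polynomial of degree $2s-2$ in their coefficients. By the Schwartz--Zippel lemma~\cite{Schwartz} it vanishes with probability at most $2s/Q$. So $\mathbf f$ fails to be admissible with probability at most $(K+K^2+sK^2)/Q<1/2$.

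Fix $v\ne0$. The bilinear form $(f,g)\mapsto v(fgp_j)$ on $\F_Q[z]_{<s}$ is zero only if $v\in L(p_j)$. By~\eqref{eq:lcm}, this happens for at most one index $j$. A nonzero bilinear form vanishes at a random pair with probability at most $2/Q$. Split $[K]$ into $4s+2$ disjoint pairs $\{i,j\}$. For at least $4s+1$ of them both forms are nonzero. For each of these pairs, independently, \eqref{eq:test} fails with probability at most $4/Q\le Q^{-1/2}$. Hence the probability that some $v\neq0$ fails~\eqref{eq:test} for all pairs is at most
\[
Q^{2s}\,Q^{-(4s+1)/2}=Q^{-1/2}<1/2.
\]
So there is an admissible $\mathbf f$ for which, by Lemma~\ref{lem:crt}, every $v\ne0$ lies in some $S_i+S_j$. The zero vector is the sum of an element of $S(\mathbf f)$ and its negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} for $k=2$]
Let $\mathbf f$ and $\mathbf f'$ be the sequences from Lemmas~\ref{lem:structured} and~\ref{lem:random}, respectively. Put $n':=n-2se\ge0$, and define
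\[
S:=S(\mathbf f)\times\Fq^{n'},\qquad S':=S(\mathbf f')\times\Fq^{n'}
\]
in $V\times\Fq^{n'}\cong\Fq^n$. The extra factor multiplies the eigenvalues by $q^{n'}$ and adds zero eigenvalues. So $S$ and $S'$ are cospectral by Lemma~\ref{lem:crt}. Every vector is a sum of two elements of $S'$, so both are error sets and~\ref{M1} holds. The code $\cC\times\{0\}$ has minimum distance at least $3$ for $d_S$. Its dimension over $\Fq$ is $e(s-3)\ge n/2-4e$, which gives~\ref{M2}.
\end{proof}

\section{Tightness results and further consequences}\label{sec:tight}

We now compare Theorem~\ref{th:main} with the guarantee from Proposition~\ref{prop:upper}.

\subsection{Worst-case loss}

\begin{corollary}\label{cor:loss}
Fix $q$ and $k\ge2$, and let $n$ be sufficiently large. Every spectral bound for minimum distance $k+1$ has loss at least $q^{(1-1/k)n}/n^{O(1)}$ in dimension $n$. The Ratio-type bound has loss at most $q^{(1-1/k)n}$.
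\end{corollary}

\begin{proof}
Let $S,S'$ be as in Theorem~\ref{th:main} and let $\sigma$ be a spectral bound. Then $A(S',k+1)=1$, while~\ref{S1} and~\ref{S2} give
\[
\sigma(S')=\sigma(S)\ge A(S,k+1)\ge q^{(1-1/k)n}/n^{O(1)}.
\]
The second claim follows from Proposition~\ref{prop:upper}, since $\alpha_k^{1/k}\le\alpha_k$.
\end{proof}

\begin{remark}
The $k$-th power $G_{S'}^k$ is a complete graph, so its Lov\'asz theta number is $1$. For every regular graph one has $\alpha_k(G)\le\vartheta(G^k)\le R_k(G)$; see~\cite[Theorem 3]{GMP}. Corollary~\ref{cor:loss} and its proof therefore show that the largest value of $R_k(G_S)/\vartheta(G_S^k)$ over the error sets in $\Fq^n$ is $q^{(1-1/k)n}$, up to a factor $n^{O(1)}$.
\end{remark}

The gap persists when both metrics have large codes. The next result determines the largest possible gap in rate, given the rate of the smaller code.

\begin{corollary}\label{cor:rates}
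Fix $q$ and $k\ge2$. Any two cospectral error sets $S,S'\subseteq\Fq^n$ satisfy
\begin{equation}\label{eq:tradeoff}
A(S,k+1)\le q^{(1-1/k)n}A(S',k+1)^{1/k}.
\end{equation}
Conversely, for every fixed $\rho\in[0,1)$ and all sufficiently large $n$ there are cospectral error sets $S,S'\subseteq\Fq^n$ with
\[
\log_qA(S',k+1)=\rho n+O(\log n),\qquad\log_qA(S,k+1)=\Big(1-\frac{1-\rho}k\Big)n+O(\log n).
\]
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:tradeoff} follows from $A(S,k+1)\le R_k(G_S)=R_k(G_{S'})$ and Proposition~\ref{prop:upper}.

For the converse, put $n_0:=\lfloor\rho n\rfloor$ and $n_1:=n-n_0$. Take $S_1,S_1'\subseteq\Fq^{n_1}$ from Theorem~\ref{th:main}, and let $S_0$ be the set of vectors of Hamming weight one in $\Fq^{n_0}$. Define
\[
S:=(S_1\times\{0\})\cup(\{0\}\times S_0),\qquad S':=(S'_1\times\{0\})\cup(\{0\}\times S_0).
\]
Their graphs are Cartesian products, so both eigenvalues and distances add over the two factors. In particular, $S$ and $S'$ are cospectral. Let $\cC_0\subseteq\Fq^{n_0}$ be a Gilbert--Varshamov code, of dimension $n_0-O(\log n)$. Two vectors that agree in $\Fq^{n_0}$ are within distance $k$ for $d_{S'}$, so $|\cC_0|\le A(S',k+1)\le q^{n_0}$. The product of the code from Theorem~\ref{th:main}\ref{M2} with $\cC_0$ gives $\log_qA(S,k+1)\ge n-n_1/k-O(\log n)$. The matching upper bound is~\eqref{eq:tradeoff}.
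\end{proof}

\subsection{Large minimum distance and covering radius}

For $k\ge3$, part~\ref{M3} of Theorem~\ref{th:main} applies to all minimum distances at once.

\begin{corollary}
Fix $q$, $k\ge3$ and $\varepsilon>0$. There is $\eta>0$ such that, for all sufficiently large $n$, some projective metric on $\Fq^n$ of diameter at most $k$ is cospectral with one that has a linear code of dimension at least $(1-1/k-\varepsilon)n$ and minimum distance at least $\eta n$.
\end{corollary}

\begin{proof}
Let $S,S'$ and $\pi$ be as in Theorem~\ref{th:main}. By the asymptotic Gilbert--Varshamov bound~\cite{HP}, for small enough $\eta$ the space $\Fq^\ell$ has a linear code of dimension at least $\ell-\varepsilon n/2$ and minimum Hamming distance at least $\eta n$. Take a subspace that $\pi$ maps bijectively onto this code.
\end{proof}

Finally we translate the result to the Hamming metric, using the parent code of a projective metric~\cite{GS,RS}.

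\begin{corollary}
Fix $q$ and $k\ge3$. For all sufficiently large $n$ there are two linear codes over $\Fq$, of the same length and of redundancy $n$, that have the same Hamming weight enumerator and whose covering radii are at most $k$ and at least $(1-1/k)n-O(\log n)$, respectively.
\end{corollary}

\begin{proof}
For an error set $S\subseteq\Fq^n$, form a parity-check matrix with one column for each one-dimensional subspace $\langle s\rangle$, $s\in S$. The code it defines has length $|S|/(q-1)$ and redundancy $n$. The coset with syndrome $v$ has minimum weight $w_S(v)$, so the covering radius is the diameter of $d_S$. The word of the dual code given by a functional $\varphi$ has Hamming weight $(|S|-\lambda_S(\varphi))/q$. Hence cospectral error sets give dual codes with the same length and weight enumerator. By the MacWilliams identities~\cite{HP}, the codes themselves have the same weight enumerator. In Theorem~\ref{th:main} the diameter of $d_{S'}$ is at most $k$, and that of $d_S$ is at least $\ell$ because $\pi$ is surjective.
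\end{proof}

\begin{remark}
These results concern the worst case over all projective metrics. They do not exclude better spectral bounds for a particular family, such as the phase-rotation metric. We also leave open the case of minimum distance two, and whether Theorem~\ref{th:main}\ref{M3} holds for $k=2$.
\end{remark}

\end{document}
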